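# The Round Complexity of Steering Server Selection by Routing Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*—A geo-replicated service maps clients to data centers and routes responses over egress links. We ask how quickly the data centers can reach the joint optimum when the mapping service cannot be modified and simply best-responds to their routing tables. Demands are fixed, and at most Δ links at any one site can reach a given client.**

**For smooth link penalties with bounded slope, we give a local routing rule whose excess cost per request, summed over all rounds, is O(log Δ). The bound does not depend on the number of clients or sites, the capacities, or the mapping policy. We then prove lower bounds, with error ε measured per unit of the optimum's multi-homed traffic and with worst-case tie-breaking by the mapping. With smooth penalties, the best deterministic rule takes Θ(log Δ/ε) rounds, once Δ is polynomially large in 1/ε. With piecewise-linear penalties, reported link prices and a private mapping policy, the best rule takes Θ(log Δ/ε²) rounds. With hard capacities, an overflow site and no policy, the best deterministic rule takes between Ω(Δ) and O(Δ log Δ) rounds for small constant ε.**

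## I. Introduction

Online services steer traffic in two ways. *Mapping* decides which data center serves each client, and *routing* decides which egress link carries the response. Narayana, Jiang, Rexford and Chiang [1] argue for keeping the two systems separate, partly because a third party may run the mapping. They replace link capacities by penalties and let the systems take turns minimizing a common objective. On a CDN trace this takes 3–6 iterations, but their convergence theorem gives no rate.

If the mapping belongs to someone else, the provider's only instrument is the routing table that it publishes. That table need not be a best response to the current traffic. Its entries for clients that are *not* being served determine who arrives next. This raises a question: *over all ways of choosing the tables, how many rounds does it take to steer an unmodified mapping to the joint optimum?*

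The answer depends on how congestion is charged (Table I). We make three contributions.

**A slow case for alternation.** With two sites, three links and a smooth penalty, the algorithm of [1] can need a number of rounds linear in the number of clients (§II).

**A routing rule with bounded total loss.** For smooth penalties with bounded slope, each site can compute its tables from its own link loads and path costs so that the excess cost per request, summed over all rounds, is O(log Δ). Variants handle piecewise-linear penalties and hard capacities when the mapping reports link prices (§IV).

**Lower bounds.** The first two rates are optimal up to constants, and the third up to a logarithm, even for rules with unlimited memory and computation (§V). For deterministic rules, replacing capacities by a penalty, as [1] proposes, thus saves exponentially many rounds.

| Link model | Rounds that suffice | Rounds needed | Scope of lower bound |
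|---|---|---|---|
| Λ-smooth penalty | O((Λ/ε) log Δ) | Ω((Λ/ε) log Δ) | Deterministic rules; ε ≤ Λ/64; Δ ≥ (Λ/ε)⁴ |
| Piecewise linear, slopes in [0, G] | O((G/ε)² log Δ) | Ω((G/ε)² log Δ) | Randomized rules; private policy; ε ≤ G/18; Δ ≥ 8 |
| Hard capacities, overflow cost ≤ R, no policy | O((R/ε)³ Δ log Δ) | ⌊Δ/2⌋ | Deterministic rules; ε ≤ R/4 |

TABLE I. Worst-case number of rounds until one is not ε-bad (defined in §III).

## II. Why Best-Response Routing Is Slow

In [1], a site routes each absent client as though it sent a tiny volume δ. The following example shows how this can concentrate all prospective traffic on one link.

**The network.** There are $n$ clients of unit volume, all initially at a home site where client $c$ costs $v_c$. A second site has two links. Link 1 has path cost zero and marginal penalty, or *price*, $\min(\ell,2)$ at load $\ell$. Link 2 has path cost $b_c$ and no penalty. Let $0<\delta\le 1/(4n)$ and

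$$\tfrac14<b_1<\dots<b_n<\tfrac12,\qquad 1>v_1>\dots>v_n>\tfrac34 .$$

**Routing offers every absent client the same link.** Suppose that only clients below $t$ use the second site before round $t$. If the routing step gave some $c\ge t$ a share of link 2, the price of link 1 would be at least $b_c$. All earlier clients would then avoid link 1, leaving it a price of at most $n\delta<b_c$, a contradiction. So every $c\ge t$ is routed entirely on link 1.

**Mapping admits one new client per round.** If the mapping moved part of a client $c>t$, the price of link 1 would be at most $v_c<v_t$. Client $t$ would then move entirely, raising the price to at least $1>v_c$, again a contradiction.

By induction, round $t$ costs at least $3(n-t)/4$. The optimum is at most $n/2$, so the excess is at least $1/8$ per request for $\lfloor n/6\rfloor$ rounds. The rule of §IV loses less than 24 per request over all rounds combined, for every $n$.

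## III. Network & Steering Models

### A. Network Model

**Decisions.** Site $i$ has links $J_i$, of which a nonempty subset $J_{ic}$ can reach client $c$. Let $\Delta=\max|J_{ic}|\ge2$. In [1], $J_{ic}=J_i$.

The mapping sends a fraction $\alpha_{ic}$ of the volume $\mathrm{vol}_c$ to site $i$. It must choose $\alpha$ from a nonempty polytope $\mathcal A$, its *policy*, inside the product of the clients' simplices. The split ratios and request caps of [1] are examples. "No policy" means that $\mathcal A$ is the whole product.

A routing table gives a distribution $\beta_{ic}=(\beta_{jc})_{j\in J_{ic}}$ for each site and client. The resulting flows are $x_{jc}=\mathrm{vol}_c\,\alpha_{ic}\beta_{jc}$, and the loads are $\ell_j=\sum_c x_{jc}$.

**Objective.** Let $a_{jc}\ge0$ combine bandwidth cost and weighted latency. Up to rescaling, the objective of [1] is

$$F(\alpha,\beta)=\sum_{j,c}a_{jc}x_{jc}+\sum_j\Phi_j(\ell_j).$$

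The feasible flows form a polytope, on which $F$ is convex. Fix an optimal flow $x^*$, with loads $\ell^*$ and value OPT. Let $W$ be the volume that $x^*$ sends to multi-homed sites, meaning those with at least two links. Since $W$ is at most the total volume, upper bounds relative to $W$ also hold per request.

### B. Link Models

Each $\Phi_j$ is convex and nondecreasing. We consider three cases.

**Smooth penalties.** A penalty is *Λ-smooth* if it is differentiable and

$$\Phi'(v)-\Phi'(u)\le\Lambda\,\frac{v-u}{v}\qquad(0\le u<v).\tag{1}$$

In particular, its slope varies by at most Λ. Condition (1) does not involve capacities. For example, let $\Phi(\ell)=\mathrm{cap}\cdot\phi(\ell/\mathrm{cap})$, where $\phi'$ is $L$-Lipschitz and constant beyond utilization $\bar u$. Then (1) holds with $\Lambda=L\bar u$.

**Piecewise-linear penalties.** All slopes lie in $[0,G]$. This is the type used in [1].

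**Hard capacities.** Here $\Phi_j$ is zero up to $\mathrm{cap}_j$ and infinite beyond. We assume no policy and an *overflow site*, with one uncapacitated link that costs at most $R$ for every client. Every table then admits a feasible mapping.

### C. Steering

In round $t=1,2,\dots$, a *routing rule* publishes $\beta^t$, and the mapping returns any minimizer $\alpha^t$ of $F(\cdot,\beta^t)$. By first-order optimality or LP duality, $\alpha^t$ is a minimizer exactly when there are nonnegative *prices* $q_j^t\in\partial\Phi_j(\ell_j^t)$ such that

$$\alpha^t\in\arg\min_{\alpha\in\mathcal A}\sum_{i,c}\mathrm{vol}_c\,\alpha_{ic}\langle\beta^t_{ic},m^t_c\rangle,\qquad m^t_{jc}=a_{jc}+q^t_j.\tag{2}$$

For smooth penalties, each site can compute its prices from its loads. In the other two cases the mapping reports any valid price vector, unless we say otherwise.

The *excess* in round $t$ is $E_t=F(\alpha^t,\beta^t)-\mathrm{OPT}$. The round is *ε-bad* if $E_t\ge\varepsilon W>0$.

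## IV. Local Steering Algorithms

### A. Smooth Penalties

In §II, routing keeps offering a link whose price rises whenever it is offered. We therefore let each site remember the prices that follow the mapping's responses. Put $q_j^0=\Phi_j'(0+)$ and fix a step size $\eta$. In round $t$, each site publishes the following table for every client, present or absent.

**STEER**(η)

$$\beta^t_{jc}\ \propto\ \exp\!\big(-\eta t\,a_{jc}-p^t_j\big),\qquad j\in J_{ic},$$

$$p^t_j=\eta\Big(q_j^{t-1}+\sum_{\tau=1}^{t-1}q^\tau_j\Big)+\eta^2\sum_{\tau=1}^{t-1}\big(q^\tau_j-q_j^{\tau-1}\big)^2 .$$

A site stores two numbers per link. It needs no client volumes, no mapping policy and no data from other sites.

The update is the exponentiated-gradient method of Steinhardt and Liang [5]. Its regret depends on price fluctuations only at the link used for comparison. Summing over clients therefore weights each link's fluctuations by its *optimal* load. Condition (1) bounds these weighted fluctuations by the regret itself, so they can be absorbed (Appendix A).

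**Theorem 1:** *For Λ-smooth penalties and any policy, STEER$(1/(8\Lambda))$ satisfies*

$$\sum_{t=1}^{\infty}E_t\le17\,\Lambda W\ln\Delta .$$

*Hence the cost converges to OPT, and at most $17(\Lambda/\varepsilon)\ln\Delta$ rounds are ε-bad.*

The theorem concerns the configurations actually deployed, with no averaging.

### B. Piecewise-Linear Penalties and Hard Capacities

At a corner of the penalty, prices can fluctuate while loads stay fixed, so STEER needs a smaller step. Under hard capacities, a tiny share on one full link can block a client entirely. We then clip the marginal costs and delete small shares (Appendix B).

**Theorem 2:** *Suppose that the mapping reports prices, and fix a horizon $T$.*

*(a) For piecewise-linear penalties with slopes in $[0,G]$, any policy, and $T\ge4\ln\Delta$, STEER with $\eta=G^{-1}\sqrt{(\ln\Delta)/T}$ satisfies*
$$\frac1T\sum_{t\le T}E_t\le2GW\sqrt{\frac{\ln\Delta}{T}}.$$

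*(b) For hard capacities with overflow cost at most $R$, no policy, and $T>\Delta\ln\Delta$, a deterministic local rule satisfies*
$$\frac1T\sum_{t\le T}E_t\le3RW\Big(\frac{\Delta\ln\Delta}{T}\Big)^{1/3}.$$

## V. Limits of Steering

Our lower bounds use two sites: a *home* site with one unpenalized link, and a multi-homed site 1. The rule sees every $\alpha^t$ and $q^t$, and may compute anything. A rule that knew the entire instance could finish in one round, so each bound hides one kind of data.

### A. Unknown Costs at Another Site

First we hide only the home costs, so that site 1 does not know which clients would benefit from moving. In each round, an adversary finds many clients whose tables all lean on a few common links. A small number of these clients congest the links. The others stay home and remain indistinguishable from clients with no reason to move (Appendix C).

**Theorem 3:** *Consider any deterministic rule that knows everything except the home costs. In each case below, there is an instance with no policy, and a sequence of optimal responses, for which the stated bound holds.*

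*(a) For integers $k\ge4$ and $\Delta\ge k^4$, with Λ-smooth penalties: $E_t\ge\Lambda W/(16k)$ for all $t\le (k/8)\ln\Delta$.*

*(b) For $\Delta\ge2$, with hard capacities and overflow cost at most $R$: $E_t\ge RW/4$ for all $t\le\Delta/2$.*

*In both cases, each of these rounds costs at least $1.4\cdot\mathrm{OPT}$.*

Taking $k=4$ shows that the total excess in Theorem 1 is optimal up to a constant. Taking $k=\lfloor\Lambda/(16\varepsilon)\rfloor$ does the same for the number of bad rounds. In particular, no deterministic rule attains an accelerated bound of $\sqrt{\Lambda/\varepsilon}\cdot\operatorname{polylog}\Delta$ rounds.

**When every link reaches every client.** The construction has $d\le576\Delta^6$ links at site 1, and the proof also allows all of them to be usable, as in [1]. The bounds then read $\Omega((\Lambda/\varepsilon)\log d)$ and $\Omega(d^{1/6})$.

**When volumes are private.** If site 1 observes only its own traffic, the clients with no reason to move can be given zero volume. Theorem 3 then holds with the total volume in place of $W$.

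### B. An Unknown Mapping Policy

For piecewise-linear penalties we hide only the policy. It is a line segment between two mappings, which lies outside the two policy types listed in [1]. This construction also uses restricted sets $J_{ic}$ (Appendix D).

**Theorem 4:** *Consider any randomized rule that knows everything except the policy. In each case below, there is an instance with piecewise-linear penalties of slopes $0$ and $G$, and a choice of optimal responses, for which the stated bound holds with probability at least $0.99$.*

*(a) If prices are reported, $\Delta\ge8$ and $0<\theta\le1/2$, then $E_t\ge\theta GW/9$ for all $t\le\ln(\Delta/4)/(2\theta^2)$.*

*(b) If prices are not reported, $\Delta=2$ and $N$ is any given integer, then $E_t\ge GW/18$ for all $t\le N$.*

Part (a), with $\theta=9\varepsilon/G$, matches Theorem 2(a). Part (b) shows that, for general policies, exchanging decisions alone gives no round bound in terms of Δ and $G/\varepsilon$.

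## VI. Related Work

**Joint mapping and routing.** Our network model comes from [1], whose treatment of absent clients follows DiPalantino and Johari [2]. Jiang et al. [3] study cooperation within one ISP, and Xu and Li [4] apply ADMM to the joint flow variables. We know of no earlier round bounds over all routing rules for a fixed, best-responding mapping.

**Learning against a best response.** Lemma 1 is due to Steinhardt and Liang [5], building on Rakhlin and Sridharan [6]. Running a learner at each site–client pair is the decomposition behind counterfactual regret minimization [7], which Johanson et al. [8] paired with a best-responding opponent. Theorem 2(a) is a direct application of these ideas. The additional step in Theorem 1 is the load-weighted bound (5), which removes the dependence on the horizon without introducing one on capacities.

**Fast distributed allocation.** No-regret routing converges at rate $O(T^{-1/2})$ [9]. Accelerated exponential weights reach $O(T^{-2})$ [10], but in our setting their per-request constant grows with the ratio of total demand to the smallest capacity. Rates of order $1/T$ with logarithmic constants are known for Fisher markets [11], and Cohen and Roghani [12] compute fractional matchings in $O(\log\Delta/\varepsilon)$ rounds. All these methods prescribe every participant's update. Theorem 4 shows that the rate of [12], which concerns a piecewise-linear objective, does not extend to steering under private policies.

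**Lower bounds on interaction.** Like the demand-query bounds of Nisan [13] and Mehra et al. [14], Theorem 3 hides a large matching behind a small set of resources. Here, however, a round submits real-valued tables for all clients and receives a global optimum, with no budget on queries or bits. The random prices in Theorem 4 are in the spirit of Klein and Young's bound for Dantzig–Wolfe methods [15].

## VII. Conclusion

With a smooth penalty, data centers can steer an unmodified mapping to the joint optimum while losing only $O(\Lambda W\log\Delta)$ in total, and no deterministic rule has a better worst case. Corners in the penalty cost a further factor of $1/\varepsilon$ under private policies. Hard capacities raise the deterministic dependence on Δ from logarithmic to linear.

These are worst-case results for fixed demands, and we have not evaluated STEER on traces. The lower bounds use very large client sets and let the mapping choose among tied optima. It remains open whether randomization can beat Theorem 3, and whether Theorem 4 holds for the policies of [1].

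## Appendix A: Proof of Theorems 1 and 2(a)

Write $d_j^t=q_j^t-q_j^{t-1}$ and $m^0_{jc}=a_{jc}+q^0_j$.

**Lemma 1** (after [5]): *If $\eta|d^t_j|\le1/2$ for all $j,t$, then for every $i$, $c$ and $e\in J_{ic}$,*

$$\sum_{t\le T}\big(\langle\beta^t_{ic},m^t_c\rangle-m^t_{ec}\big)\le\frac{\ln\Delta}{\eta}+\eta\sum_{t\le T}(d^t_e)^2 .$$

*Proof:* Drop the indices $i,c$, and define

$$w^t_j=\exp\Big(-\sum_{\tau=1}^{t-1}\big(\eta m_j^\tau+\eta^2(d_j^\tau)^2\big)\Big),\quad N_t=\sum_jw^t_j,\quad \tilde N_t=\sum_jw_j^te^{-\eta m_j^{t-1}}.$$

Then $\beta_j^t=w_j^te^{-\eta m_j^{t-1}}/\tilde N_t$. Since $e^{-z-z^2}\le1-z$ for $z\le1/2$,

$$N_{t+1}=\tilde N_t\sum_j\beta^t_je^{-\eta d^t_j-\eta^2(d_j^t)^2}\le\tilde N_te^{-\eta\langle\beta^t,d^t\rangle}.$$

By Jensen's inequality, $N_t=\tilde N_t\sum_j\beta_j^te^{\eta m_j^{t-1}}\ge\tilde N_te^{\eta\langle\beta^t,m^{t-1}\rangle}$. Thus $N_{t+1}\le N_te^{-\eta\langle\beta^t,m^t\rangle}$. Multiply over $t$, use $N_1\le\Delta$ and $N_{T+1}\ge w_e^{T+1}$, and take logarithms. ∎

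**Summing over clients.** Let $\Gamma_t=\langle x^t-x^*,m^t\rangle$. Convexity gives $E_t\le\Gamma_t$. Comparing $\alpha^t$ with the optimal mapping in (2) gives

$$\Gamma_t\le\sum_{i,c}\sum_{j\in J_{ic}}x^*_{jc}\big(\langle\beta^t_{ic},m^t_c\rangle-m^t_{jc}\big).$$

Single-link sites contribute zero. Let $J^\circ$ be the set of links at multi-homed sites, so that $\sum_{j\in J^\circ}\ell_j^*=W$. Lemma 1 yields

$$\sum_{t\le T}\Gamma_t\le\frac{W\ln\Delta}{\eta}+\eta\sum_{t\le T}\sum_{j\in J^\circ}\ell^*_j(d^t_j)^2.\tag{3}$$

For Theorem 2(a), we have $|d_j^t|\le G$ and $\eta G\le1/2$. The right side of (3) is then at most $2GW\sqrt{T\ln\Delta}$, as claimed.

**Absorbing the fluctuations.** For Theorem 1, $\eta|d^t_j|\le1/8$, so (3) applies. Put $q_j^*=\Phi_j'(\ell_j^*)$. Optimality of $x^*$ gives $\langle x^t-x^*,a+q^*\rangle\ge0$, and hence

$$\Gamma_t\ge\sum_j(\ell^t_j-\ell^*_j)(q^t_j-q^*_j).\tag{4}$$

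Every term of (4) is nonnegative, and (1) implies $\ell_j^*|q_j^t-q_j^*|\le\Lambda|\ell_j^t-\ell_j^*|$. Therefore

$$D_t:=\sum_{j\in J^\circ}\ell^*_j(q^t_j-q^*_j)^2\le\Lambda\Gamma_t\qquad(t\ge1).\tag{5}$$

Also $D_0\le\Lambda^2W$. The inner sum in (3) is at most $2D_t+2D_{t-1}$. With $\eta=1/(8\Lambda)$ we obtain

$$\sum_{t\le T}\Gamma_t\le8\Lambda W\ln\Delta+\frac{\Lambda W}{4}+\frac12\sum_{t\le T}\Gamma_t .$$

So $\sum_{t\le T}E_t\le\Lambda W(16\ln\Delta+\frac12)\le17\Lambda W\ln\Delta$ for every $T$. ∎

## Appendix B: Proof of Theorem 2(b)

**The rule.** Let $\gamma=(\Delta\ln\Delta/T)^{1/3}<1$ and $B=R\Delta/\gamma$, and put $L^t_{jc}=\min(m^t_{jc},B)$. For each pair $(i,c)$, form the Hedge distribution [16]

$$\mu^t_{jc}\propto\exp\Big(-\frac\gamma B\sum_{\tau=1}^{t-1}L^\tau_{jc}\Big).$$

Delete the entries below $\gamma/\Delta$ and renormalize to obtain $\beta^t_{ic}$. Less than $\gamma$ of the mass is deleted. Thus $(1-\gamma)\beta\le\mu$, and every nonzero share is at least $\gamma/\Delta$.

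**Analysis.** Let $u^t_c=\min_i\langle\beta^t_{ic},m_c^t\rangle$. The overflow site ensures $u_c^t\le R$. For every site $i$, we claim that $u^t_c\le\langle\beta^t_{ic},L^t_c\rangle$. This is immediate if no link in the support is clipped. Otherwise the right side is at least $(\gamma/\Delta)B=R$.

Since $e^{-z}\le1-(1-\gamma)z$ on $[0,\gamma]$, the total Hedge weight is multiplied in round $t$ by at most $\exp(-(1-\gamma)\gamma\langle\mu^t_{ic},L^t_c\rangle/B)$. Comparing it with the weight of any $j\in J_{ic}$ gives

$$(1-\gamma)^2\sum_tu_c^t\le(1-\gamma)\sum_t\langle\mu^t_{ic},L^t_c\rangle\le\sum_tm^t_{jc}+\frac B\gamma\ln\Delta .$$

It follows that

$$\sum_t(u_c^t-m_{jc}^t)\le2\gamma RT+\frac{R\Delta\ln\Delta}{\gamma^2}=3\gamma RT.$$

At a single-link site, $u_c^t\le m_{jc}^t$ holds directly.

With no policy, (2) gives $F(\alpha^t,\beta^t)=\sum_c\mathrm{vol}_cu_c^t-\langle q^t,\ell^t\rangle$. Only full links have positive prices, so $\langle q^t,\ell^t\rangle\ge\langle q^t,\ell^*\rangle$. Therefore $E_t\le\sum_{j,c}x^*_{jc}(u_c^t-m^t_{jc})$, and $\sum_tE_t\le3\gamma RTW$. ∎

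## Appendix C: Proof of Theorem 3

**Parameters.** Write $s=\Delta$. For an integer $k\le s$, define $r_0=s$ and $r_t=r_{t-1}-\lceil r_{t-1}/k\rceil$. We need a horizon $T$ with $1\le T\le r_T$.

For (a), rescale costs so that $\Lambda=2$, and take $T=\lfloor(k/8)\ln s\rfloor\ge1$ and $g=1/(4k)$. While $r_{t-1}\ge k$, we have $r_t\ge(1-2/k)r_{t-1}\ge e^{-4/k}r_{t-1}$. Induction gives $r_T\ge\sqrt s$. Also $T\le\sqrt s$, because $k\le s^{1/4}$ and $\ln s\le4s^{1/4}$. Each link of site 1 has the 2-smooth penalty with $\Phi(0)=0$ and

$$\Phi'(\ell)=\min\{1,(\ell/T-1)_+\}.$$

For (b), take $k=s$, $T=\lfloor s/2\rfloor$ and $g=R/2$. Then $r_T=s-T\ge T$. Each link of site 1 has capacity $T$.

In both cases, put $X=8ksT$, $M=6TX$, $h=3M$ and $n=4kh$.

**The network.** Site 1 has link set $[s]\times[n]$, of size $576k^2s^2T^2\le576s^6$. There is a unit-volume client for each tuple $c\in[n]^s$. Its *near links* $(r,c_r)$, for $r\in[s]$, cost $g$. The other links are either unusable or cost $3g$; the argument covers both versions.

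The home cost of a client is $2g$ if it is *active*, and zero otherwise. Inactive clients stay home in every optimal response and in every joint optimum. The adversary chooses the active set last.

**Invariant.** After round $t$, the adversary holds a set $A_t$ of at most $M$ *exposed* clients, a set of $r_t$ *free* positions, and a *pool* $P_t$ disjoint from $A_t$. The pool's clients agree at all other positions, and

$$|P_t|\ge(2k)^{-t}n^{r_t}.$$

Initially $A_0$ is empty and $P_0=[n]^s$. Given $\beta^t$, the adversary takes three steps.

**Step 1: Find common links.** Cover the free positions by $k$ blocks of size $\lceil r_{t-1}/k\rceil$. For each client in $P_{t-1}$, record a block whose near links get the largest share of its table, together with its coordinates on that block. Let $Q_t$ be a largest class of clients with the same record. Then

$$|Q_t|\ge\frac{|P_{t-1}|}{k\,n^{r_{t-1}-r_t}}\ge2(2k)^{-t}n^{r_t}.$$

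Remove this block from the free positions. Let $U$ be the set of at most $s$ near links that the clients of $Q_t$ share at the non-free positions. Each of these clients puts at least $1/k$ of its near-link share on $U$.

**Step 2: Bound the admitted volume.** Tentatively make $A_{t-1}\cup Q_t$ the active set. Take any optimal response, with prices $q$. Let $y_c$ be the volume that client $c$ sends to site 1, and let $Y=\sum_{c\in Q_t}y_c$.

If $y_c>0$, then (2) gives $\langle\beta^t_{1c},a_c+q\rangle\le2g$. So the near-link share of $c$ is at least $1/2$, and $\langle\beta_{1c}^t,q\rangle\le g$. The clients of $Q_t$ therefore put at least $Y/(2k)$ on $U$.

In case (b), this amount is at most $sT$. In case (a), these clients put at most $gY=Y/(4k)$ on links of price 1, and every other link of $U$ carries at most $2T$. In both cases $Y\le X$.

**Step 3: Expose few clients.** Starting from an optimal response, freeze $y$ outside $Q_t$. Consider the polytope of vectors in $[0,1]^{Q_t}$ that

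- preserve the total path cost $\sum a_{jc}x_{jc}$,
- preserve each load at site 1 that is at least $T$, and
- keep the other loads at site 1 at most $T$.

Penalties vanish on $[0,T]$, so every point of this polytope is an optimal response. Return a vertex as $\alpha^t$, with valid prices $q^t$.

By Step 2, at most $X$ of its coordinates equal 1. At a vertex, the number of fractional coordinates is at most the number of tight constraints in the list above. That number is at most $1+(|A_{t-1}|+X)/T$, since each tight load constraint concerns a link with load at least $T$.

Form $A_t$ by adding to $A_{t-1}$ the clients of $Q_t$ with $y_c>0$. Then $|A_t|\le(1+1/T)|A_{t-1}|+3X$, so

$$|A_t|\le3XT\big((1+1/T)^t-1\big)\le M.$$

Since $t\le r_t$, we have $|Q_t|\ge2(n/2k)^{r_t}\ge2M$. Thus $P_t=Q_t\setminus A_t$ keeps at least half of $Q_t$, which restores the invariant.

**Fixing the instance.** We have $|P_T|\ge(2h)^{r_T}\ge2h^{r_T}$. Greedily choose a set $H$ of $h$ pool clients, assigning to each a distinct near link at a free position. At each step, fewer than $h$ clients have been chosen, and at most $h^{r_T}$ pool clients have all such links taken. So a choice always remains.

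Declare $A_T\cup H$ active. For each $t\le T$, this set contains $A_t$ and is contained in $A_{t-1}\cup Q_t$. The final instance therefore differs from the tentative instance of round $t$ only in lower home costs for clients that $\alpha^t$ leaves entirely at home. Hence (2) still holds with the same prices. Since the rule is deterministic, the whole transcript is a valid run on the final instance.

**The loss.** Let $b=|A_T|\le h/3$. In every round $t\le T$, the clients of $H$ stay home, so the cost is at least $g(2h+b)$. Sending $H$ over its assigned links and leaving everyone else at home shows that $\mathrm{OPT}\le g(h+2b)$. The ratio of these bounds is at least $7/5$. Finally, $0<W\le h+b$, and

$$E_t\ge g(h-b)\ge\tfrac12g(h+b)\ge\tfrac12gW .$$

This equals $\Lambda W/(16k)$ in case (a) and $RW/4$ in case (b). ∎

## Appendix D: Proof of Theorem 4

Rescale so that $G=1$. For (a), let $s=\Delta$ and $T=\lfloor\ln(s/4)/(2\theta^2)\rfloor$. We hold these fixed and let $n\to\infty$. Below, $o(1)$ denotes a term that tends to zero in probability.

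**The network.** Site 1 has links $[s]\times[n]$, each with penalty $(\ell-\kappa)_+$, where $\kappa=1/(sn)$. All its path costs are zero. Each link has a *resident* client that can use only that link at site 1, with volume $\kappa$ and home cost zero.

Each tuple $c\in[n]^s$ is also a client, which we identify with its set of usable links $\{(r,c_r)\}$. It has volume $2^{sT}n^{-s}$ and home cost $\theta/8$.

**The policy.** Draw independent uniform signs $\sigma^t_j\in\{\pm1\}$ for all links $j$ and all $t\le T$. Put

$$w_j^t=\prod_{\tau=1}^{t}(1+\theta\sigma^\tau_j),\qquad\pi^t_j(c)=\prod_{e\in c\setminus\{j\}}w_e^t,\qquad y_c=\frac1{sn^s}\sum_{j\in c}\pi^T_j(c).$$

The mapping chooses one number $\lambda\in[0,1]$. It sends to site 1 a fraction $1-\lambda$ of every resident and a volume $\lambda y_c\le\mathrm{vol}_c$ of every tuple client. The mapping at $\lambda=0$ does not depend on the signs.

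**Concentration.** Consider an average over tuples of bounded terms, each depending only on the signs of its own links. It has variance $O(1/n)$, because two random tuples share a link with probability at most $s/n$. The same holds after conditioning on the signs of earlier rounds. In particular, $Y=\sum_cy_c=1+o(1)$.

**Staying at λ = 0 is bad.** Split each tuple client in proportion to $\pi_j^T(c)$ and set $\lambda=1$. Every link in position $r$ then has load

$$\kappa\prod_{r'\ne r}\Big(\frac1n\sum_{v\in[n]}w^T_{(r',v)}\Big)=\kappa(1+o(1)).$$

The total penalty is $o(1)$, and the saving in home cost is $\theta Y/8$. Since $W\le\max(1,Y)$, with probability tending to 1 every round with $\lambda=0$ has excess at least $\theta W/9$.

**The mapping stays at λ = 0.** At $\lambda=0$ every load equals $\kappa$, so $q^t_j=(1+\sigma_j^t)/2$ is a subgradient. Fix the rule's coins. Let $\beta^t$ be its table after seeing $\lambda=0$ and these prices in all earlier rounds. This table depends only on signs from rounds before $t$.

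The slope in $\lambda$ of the objective in (2) is

$$\sum_cy_c\langle\beta^t_{1c},q^t\rangle-\kappa\sum_jq_j^t-\frac{\theta Y}8=\frac{Z_t}2-\frac\theta8+o(1),\qquad Z_t=\sum_cy_c\langle\beta_{1c}^t,\sigma^t\rangle.$$

It suffices to show that $Z_t\ge\theta/2-o(1)$.

Condition on the signs before round $t$. For $e,j\in c$, the expectation of $\pi_j^T(c)\sigma_e^t$ is $\theta\pi_j^{t-1}(c)$ if $e\ne j$, and zero if $e=j$. By concentration,

$$Z_t\ge\frac{\theta}{sn^s}\sum_c\Big(\sum_{j\in c}\pi_j^{t-1}(c)-\max_{j\in c}\pi_j^{t-1}(c)\Big)-o(1).\tag{6}$$

The sum in (6) no longer involves the table. Each $\pi_j^{t-1}(c)$ has mean 1. To bound the maximum, write $w_j=w_j^{t-1}$ and $\Pi=\prod_{j\in c}w_j$. The maximum is at most $\Pi\,(\sum_{j\in c}w_j^{-2})^{1/2}$. By Cauchy–Schwarz, its mean is at most

$$\Big(\mathbb E[\Pi]\cdot\mathbb E\Big[\Pi\sum_{j\in c}w_j^{-2}\Big]\Big)^{1/2}=\big(s(1-\theta^2)^{-(t-1)}\big)^{1/2}\le\big(se^{2\theta^2T}\big)^{1/2}\le\frac s2 .$$

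Applying concentration to (6) gives $Z_t\ge\theta/2-o(1)$.

A union bound now shows that, with probability tending to 1, the prices $q^t$ certify $\lambda=0$ in all $T$ rounds. The estimates are uniform in the coins. For large $n$, some fixed choice of signs therefore works with probability at least $0.99$ over the coins. This proves (a).

**Without prices.** For (b), use the same construction with $s=2$, $\theta=1/2$ and one round of signs. Along the history in which $\lambda$ is always zero, all $N$ tables are independent of the signs. The calculation for $t=1$, where $\max_j\pi_j^0(c)=1=s/2$, applies to each of them with the unreported prices $q^1$. A union bound over the $N$ tables finishes the proof. ∎
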